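# Approximation of the Kullback-Leibler Divergence for Ambiguous Probabilistic Automata and Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kullback-Leibler divergence between a probabilistic context-free grammar and a probabilistic finite automaton can be computed to any precision in polynomial time if the grammar is linear and non-ambiguous and the automaton is deterministic. We show that, when the goal is a small relative error, either restriction on ambiguity can be relaxed, but not both (unless NP = RP).

Assume that the automaton accepts every string of the grammar. We give randomized algorithms whose error is at most $\epsilon$ times the divergence plus $2^{-b}$, in time polynomial in the input size, the expected derivation length, $1/\epsilon$ and $b$. The first algorithm takes a non-ambiguous grammar and an arbitrary automaton, and its error is purely relative if the grammar is linear. The second takes a polynomially ambiguous grammar in Chomsky normal form and a deterministic automaton. If both models are ambiguous, approximation is NP-hard, even for acyclic automata whose string probabilities agree within a factor of two. We also show that computing $b$ bits of the divergence is #P-hard once the automaton is nondeterministic. Unless FP = #P, this confirms a conjecture of Nederhof and Satta.

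*Key words:* Probabilistic Context-Free Grammars, Probabilistic Finite Automata, Kullback-Leibler Divergence, Ambiguity, Randomized Approximation

## 1 Introduction

Probabilistic grammars are often replaced by finite-state models, which are cheaper to use in speech recognition and sequence analysis. The quality of the replacement is usually measured by the Kullback-Leibler (KL) divergence. Most models of practical interest are ambiguous: a grammar assigns several parses to a sentence, and a hidden Markov model assigns it many state sequences. The probability of a string is then a sum, and its logarithm no longer splits into contributions of single rules or transitions.

One can still sample strings and average their log-likelihood ratios. This gives an inverse polynomial additive error, which says little when the two models are close. The divergence may be exponentially small, and it may be due entirely to strings that are never sampled. Comparing two good models therefore calls for a small *relative* error.

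The known efficient algorithms avoid ambiguity. The divergence was computed for deterministic automata in [6] and for non-ambiguous automata in [7]. Nederhof and Satta [13] treated a linear, non-ambiguous grammar and a deterministic automaton. They conjectured that determinism cannot be dropped from their result, and they identified ambiguity of the grammar as a second obstacle. The partition functions needed for non-linear grammars were later studied in [9].

On the negative side, deciding whether the divergence between two automata is finite is PSPACE-hard [7]. Exact computation is #P-hard for nondeterministic probabilistic circuits [18], and undecidability results for grammars appear in [8]. These results leave open the approximation of a divergence that is known to be finite. Relative approximation has been achieved for a different measure, the total variation distance, first for product distributions [10] and recently for weighted tree automata over a common fixed tree [3].

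In this paper we determine the effect of ambiguity on the approximation of the KL divergence, as summarized below. A *scheme* has error at most $\epsilon\cdot KL+2^{-b}$. It runs in time polynomial in the input size, the expected derivation length, $1/\epsilon$ and $b$. All entries assume that the automaton accepts every string of the grammar.

| | deterministic automaton | arbitrary automaton |
|---|---|---|
| non-ambiguous grammar | $b$ bits in polynomial time for linear grammars [13] | scheme (Theorem 4), but $b$ bits are #P-hard (Theorem 9) |
| polynomially ambiguous grammar in Chomsky normal form | scheme (Theorem 7) | approximation is NP-hard (Theorem 8) |

For two automata the error is purely relative as soon as either one is non-ambiguous, however ambiguous the other is (Theorem 5). Theorem 8 concerns automata for which the total variation distance can be approximated by [3], so it separates the two measures.

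Section 2 fixes our notation, and Section 3 reduces the problem to a finite sum of non-negative terms. Section 4 presents a sampling procedure, which Section 5 applies to nondeterministic automata. Section 6 treats ambiguous grammars. Section 7 proves the lower bounds, and Section 8 states what remains open.

## 2 Preliminaries

We use the terminology of [13]. A probabilistic context-free grammar (PCFG) $\mathcal G$ has terminals $\Sigma$, nonterminals $N$, start symbol $S$ and rules $R$ with rational probabilities. Derivations are left-most and are written as strings of rules. For a derivation $d$ of a terminal string, $y(d)$ is that string and $p(d)$ is the product of the rule probabilities. The probability $p(w)$ is the sum of $p(d)$ over all derivations of $w$ from $S$.

The grammar is *non-ambiguous* if no string has two derivations. It is *linear* if no right-hand side contains two nonterminals. It is in *Chomsky normal form* if all rules have the form $A\to BC$ or $A\to a$.

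We assume that $\mathcal G$ is proper, so that it defines a random rewriting process. Let $e_A$ be the expected number of steps of this process when started from $A$. We assume that all $e_A$ are finite, and we call
$$\ell=\lceil \max_A e_A\rceil$$
the *expected derivation length*. It can be found by solving a linear system.

Our algorithms first shorten all right-hand sides to at most two symbols, as in [13, Section 3]. This preserves derivations and their probabilities, and it increases the size of $\mathcal G$ and $\ell$ only polynomially.

A probabilistic finite automaton (PFA) $\mathcal M$ with $m$ states consists of an initial row vector $\alpha$, a final column vector $\omega$ and $m\times m$ matrices $M_a$ for $a\in\Sigma$. All entries are rationals in $[0,1]$. For $w=a_1\cdots a_j$ we write
$$M_w=M_{a_1}\cdots M_{a_j},\qquad q(w)=\alpha M_w\omega .$$
We assume $\sum_w q(w)=1$. A PFA can be read as a linear grammar in which every derivation of $w$ has $|w|+2$ rules.

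Let $s$ be the total size of the two models. Every non-zero probability in the input is then at least $2^{-s}$. We write $\log$ for the logarithm in base 2. If $L(\mathcal G)\subseteq L(\mathcal M)$, we define
$$KL(p\,\|\,q)=\sum_w p(w)\ln\frac{p(w)}{q(w)} .$$
We also use the distances $d_1=\sum_w|p(w)-q(w)|$ and $d_2=(\sum_w(p(w)-q(w))^2)^{1/2}$.

A *scheme* for a quantity $D\ge0$ is a randomized algorithm that receives the models, a rational $\epsilon\in(0,1)$ and an integer $b\geq 1$. It runs in time polynomial in $s$, $\ell$, $1/\epsilon$ and $b$. With probability at least $3/4$ it returns $\hat D$ such that
$$|\hat D-D|\le\epsilon D+2^{-b}.$$
The scheme is *purely relative* if $b$ and the term $2^{-b}$ are absent. Taking medians of independent runs makes the failure probability exponentially small.

## 3 Reduction to finite languages

We first bound the number $\tau$ of rules in a random derivation, by a martingale argument from [5]. Let $X_t$ be $\min(t,\tau)$ plus the sum of $e_A$ over all occurrences of nonterminals $A$ in the sentential form after $t$ steps. The equations defining the $e_A$ say that $X_t$ is a martingale. Its increments are at most $2\ell$ in absolute value, and $X_0\le\ell$. If $\tau>t$ then $X_t\ge t$. Azuma's inequality thus gives
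$$\Pr(\tau>t)\le e^{-t/(32\ell^2)}\qquad(t\ge2\ell).\tag{1}$$

Suppose that $L(\mathcal G)\subseteq L(\mathcal M)$, and that all derivations of a string $w$ have the same length $\tau(w)$. The latter holds for non-ambiguous grammars, for grammars in Chomsky normal form and for PFAs. Since $|w|\le2\tau(w)$, both $p(w)$ and $q(w)$ lie in $[2^{-4s\tau(w)},1]$. Hence
$$\Big|\ln\frac{p(w)}{q(w)}\Big|\le4s\,\tau(w)\qquad(w\in L(\mathcal G)).\tag{2}$$

The terms that define the divergence have both signs. To avoid cancellation we use the non-negative function
$$\Psi(x,x')=x\ln\frac{x}{x'}-x+x',$$
with $\Psi(0,x')=x'$. Let $W_n=\{w\in L(\mathcal G)\mid\tau(w)\le n\}$. For a finite set $W$ with $W_n\subseteq W\subseteq L(\mathcal M)$, let $D(W)=\sum_{w\in W}\Psi(p(w),q(w))$. Then
$$KL(p\,\|\,q)=D(W)+(1-q(W))+\sum_{w\in L(\mathcal G)\setminus W}p(w)\Big(\ln\frac{p(w)}{q(w)}-1\Big).$$
For $n\ge 2\ell$, inequalities (1) and (2) bound the absolute value of the last sum by
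$$5s\sum_{t\ge n}(t+1)e^{-t/(32\ell^2)}=\mathcal O\big(s\ell^4n\,e^{-n/(32\ell^2)}\big).$$
This proves the following.

**Lemma 1** *Under the above assumptions, one can compute $n=\mathcal O(\ell^2(b+\log(s\ell)))$ such that every finite $W$ with $W_n\subseteq W\subseteq L(\mathcal M)$ satisfies*
$$\big|KL(p\,\|\,q)-D(W)-(1-q(W))\big|\le2^{-b-1}.$$

Both $D(W)$ and $1-q(W)$ are non-negative. To obtain a scheme, it therefore suffices to compute $q(W)$ exactly and $D(W)$ with relative error $\epsilon$.

## 4 Thinning of weighted lists

In this section we shorten a list of weighted vectors while approximately preserving certain sums over it. The procedure is a form of sensitivity sampling [12]. It combines the peeling argument of [17] with the barycentric spanners of [2].

We call a non-negative function $f$ *$\lambda$-tame* on a set $J\subseteq[0,\infty)$ if, for all $r,r'\in J$ and $\xi\ge1$,
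$$|r-1|\le\xi\,|r'-1|\quad\text{implies}\quad f(r)\le\lambda\xi^2f(r').\tag{3}$$
The function $h(r)=\min\{(r-1)^2,|r-1|\}$ is 1-tame. So any $f$ with $c_1h\le f\le c_2h$ on $J$ is $(c_2/c_1)$-tame on $J$.

We need the two functions
$$\varphi(r)=r-1-\ln r=\int_0^{r-1}\frac{u\,du}{1+u},\qquad \psi(r)=r\ln r-r+1=\int_0^{r-1}\ln(1+u)\,du .$$
They satisfy $\Psi(x,x')=x\varphi(x'/x)=x'\psi(x/x')$.

Both integrands have the sign of $u$ and absolute value at least $\min(|u|,1)/2$. Both functions are therefore at least $h/4$. For $r\ge1/2$ we have $\varphi\le h$. For $r<1/2$ we have $\varphi(r)\le-\ln r$ and $h(r)\ge1/4$. Finally, $\psi(r)\le(r-1)^2$ for all $r$, and $\psi(r)\le(r-1)\ln r$ for $r\ge1$. For every $\beta\ge1$ we obtain
$$h/4\le\varphi\le4\beta h\ \text{ on }[e^{-\beta},\infty),\qquad h/4\le\psi\le\beta h\ \text{ on }[0,e^{\beta}].\tag{4}$$
Both functions are thus $16\beta$-tame on these ranges.

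A *spanner* of a finite list of non-zero vectors in $\mathbb Q^k$ is a sublist of at most $k$ vectors such that every vector of the list is a linear combination of them with coefficients in $[-2,2]$.

To find a spanner, start with a basis of the span chosen from the list. As long as some vector has a coefficient of absolute value greater than 2, exchange it for the corresponding basis vector. Fix a set of coordinates in which the initial basis is a non-singular square matrix. Each exchange more than doubles the absolute value of the determinant in these coordinates. As all such determinants have polynomially many bits, the process ends in polynomial time.

Now consider a list of at most $U$ entries $(c_i,x_i)$, with rational weights $c_i>0$ and non-zero vectors $x_i\in\mathbb Q^k$. For a positive integer $\theta$, *thinning* consists of the following steps.

- Divide the entries into *classes* according to $\lfloor\log c_i\rfloor$.
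- In each class, remove a spanner and call it layer 1. Remove a spanner of the remainder and call it layer 2, and so on. Let $t_i$ be the layer of entry $i$, and let $u_i$ be the largest power of two not exceeding $\max(1,t_i/\theta)$.
- In each class, divide the entries with $u_i=u$ into blocks of size $u$, filling up the last block with dummies. Independently for each block, keep one member chosen uniformly at random and multiply its weight by $u$. Discard the other members and all dummies.

A class has fewer than $2k\theta$ entries with $u_i=1$. For $u\ge2$, the entries with $u_i=u$ lie in $\theta u$ layers and so form at most $k\theta$ blocks. As $u_i\le U$, at most $k\theta(2+\log U)$ entries of each class survive.

Let $f$ be $\lambda$-tame on $J$. Consider any sum of the form
$$Z=\sum_i z_i,\qquad z_i=c_i\sum_e\gamma_e\,f(1+\zeta_e(x_i)).\tag{5}$$
Here $e$ ranges over a finite set, $\gamma_e\ge0$, and the $\zeta_e$ are linear forms with $1+\zeta_e(x_i)\in J$ for all $e$ and $i$. Thinning does not depend on $f$, $\gamma_e$ or $\zeta_e$, so there may be exponentially many indices $e$.

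**Lemma 2** *Let $Z'$ be the value of (5) after thinning. Then $E\,Z'=Z$ and $\mathrm{Var}\,Z'\le8\lambda k^2Z^2/\theta$.*

Proof. Entry $i$ survives with probability $1/u_i$, which gives the expectation.

Fix $i$ and $e$. Each of the layers $1,\ldots,t_i$ in the class of $i$ is a spanner of a list containing $x_i$. Each of these layers therefore has an entry $j$ with $|\zeta_e(x_i)|\le2k|\zeta_e(x_j)|$. By (3) and $c_i\le2c_j$,
$$c_if(1+\zeta_e(x_i))\le8\lambda k^2\,c_jf(1+\zeta_e(x_j)).$$
Summing over these $t_i$ distinct entries $j$, and then over $e$ with weights $\gamma_e$, gives $t_iz_i\le8\lambda k^2Z$.

Blocks of size 1 contribute no variance. A block of size $u\ge2$ contributes at most its second moment $\sum_iuz_i^2$, and its members satisfy $u\le t_i/\theta$. Hence
$$\mathrm{Var}\,Z'\le\sum_i\frac{t_iz_i^2}{\theta}\le\frac{8\lambda k^2}{\theta}Z^2.\qquad\blacksquare$$

## 5 Nondeterministic automata

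For a derivation $d$ from $S$, let $r(d)=q(y(d))/p(d)$. In this section we estimate
$$Z_0=\sum_{d:\ |d|\le n}p(d)\,f(r(d)),\tag{6}$$
where $f$ is $\lambda$-tame on a set containing all ratios $r(d)$ in the sum.

The idea of compressing lists of vectors bottom-up is taken from [3], where it is used for the total variation distance over a fixed tree. Here the tree varies with the string, and the summand is not the absolute value of a linear form. We exploit the fact that the probability of a single derivation is a product. We can thus divide by it locally, and the ratio $r(d)$ remains linear in each subderivation.

An *item* is a triple $(A,i,j)$ with $A\in N$ and $0\le i<j\le n$. It stands for subderivations from $A$ that occupy steps $i+1,\ldots,j$ of a derivation. We process the $T\le|N|n^2$ items in order of increasing $j-i$. For each item we build a list $\mathcal L(A,i,j)$ of pairs consisting of a derivation and a weight. Each rule $\pi$ with left-hand side $A$ contributes candidates as follows.

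- If $\pi$ has no nonterminal in its right-hand side and $j=i+1$, it contributes $(\pi,p(\pi))$.
- If $\pi$ has one nonterminal $B$ and $j>i+1$, it contributes $(\pi d,p(\pi)c)$ for each $(d,c)\in\mathcal L(B,i+1,j)$.
- If $\pi$ has right-hand side $BC$, it contributes $(\pi dd',p(\pi)cc')$ for each $i'$ with $i+1<i'<j$, each $(d,c)\in\mathcal L(B,i+1,i')$ and each $(d',c')\in\mathcal L(C,i',j)$.

With candidate $d$ we associate the vector
$$x(d)=\big(M_{y(d)}/p(d),\ 1\big)\in\mathbb Q^k,\qquad k=m^2+1 .$$
The list $\mathcal L(A,i,j)$ is obtained by thinning the candidates with fresh random bits and
$$\theta=\lceil64\lambda k^2T/\epsilon^2\rceil .$$
The output is the sum of $c\,f(r(d))$ over all entries $(d,c)$ of the lists $\mathcal L(S,0,j)$ with $j\le n$.

We first bound the running time. Suppose that all candidate lists before the current one had at most $U$ entries, where $U$ is a power of two. The weight of a candidate $d$ is $p(d)$ times at most $n$ factors from $[1,U]$. So there are at most $1+n(s+\log U)$ classes, and each list thinned so far has at most
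$$U'=(1+n(s+\log U))\cdot k\theta(2+\log U)$$
entries. The current item then has at most $|R|nU'^2$ candidates.

We choose $U$ as the least power of two with $|R|nU'^2\le U$. This number is polynomially bounded, and by induction it bounds all lists. All weights and vectors have polynomially many bits.

We now bound the error. Let $Z_t$ be the output that would result if only the first $t$ items were thinned, and all later items kept all their candidates. For $t=0$ this is (6), and $Z_T$ is the actual output.

Fix the outcomes of the first $t-1$ thinnings, and let $I$ be the $t$-th item. A derivation uses $I$ at most once, because an item specifies a position. Derivations that do not use $I$ make the same non-negative contribution to $Z_{t-1}$ and to $Z_t$.

Every other contributing derivation consists of a candidate $d$ for $I$ inserted into a context $e$. We write it as $e[d]$. The items above $I$ have larger spans and have not been thinned, so every context is combined with every candidate. The other items used by $e$ are disjoint from $I$. The weight of $e[d]$ is therefore the weight of $d$ times a factor $\gamma_e\ge0$, and this factor depends neither on $d$ nor on the thinning of $I$.

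Let $e$ generate $u$ to the left of $d$ and $v$ to its right, and let $p(e)$ be the product of its rule probabilities. Then
$$r(e[d])-1=\frac{\alpha M_u}{p(e)}\cdot\frac{M_{y(d)}}{p(d)}\cdot M_v\omega-1,$$
which is a linear form in $x(d)$. Moreover, $e[d]$ is a derivation from $S$ with at most $n$ rules, so its ratio lies in the set on which $f$ is tame. The contribution of the derivations that use $I$ thus has the form (5).

By Lemma 2, conditionally on the earlier outcomes, $Z_t$ has mean $Z_{t-1}$ and variance at most $\epsilon^2Z_{t-1}^2/(8T)$. It follows that $E\,Z_T=Z_0$ and
$$E\,Z_T^2\le\Big(1+\frac{\epsilon^2}{8T}\Big)^TZ_0^2\le\Big(1+\frac{\epsilon^2}{4}\Big)Z_0^2 .$$
Chebyshev's inequality gives $|Z_T-Z_0|\le\epsilon Z_0$ with probability at least $3/4$.

All summands are non-negative, so it is enough to evaluate $f$ with a small relative error. Every function we use vanishes at 1 and is at least $h/6$, so polynomially many bits of precision suffice. We have proved the following, without using properness of the grammar or the value of $\ell$.

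**Lemma 3** *Let $f$ be $\lambda$-tame on the ratios occurring in (6), and let $f$ be computable on rationals with relative error $\epsilon$ in polynomial time. Then (6) can be estimated with relative error $\epsilon$ and success probability $3/4$, in time polynomial in $s$, $n$, $\lambda$ and $1/\epsilon$.*

We can now prove our first main result.

**Theorem 4** *There is a scheme for $KL(p\,\|\,q)$, where $\mathcal G$ is a non-ambiguous PCFG and $\mathcal M$ is an arbitrary PFA with $L(\mathcal G)\subseteq L(\mathcal M)$. If $\mathcal G$ is also linear, the scheme can be made purely relative.*

Proof. Apply Lemma 1 with $W=W_n$. Since strings and derivations are in bijection, $D(W_n)$ is the sum (6) with $f=\varphi$. By (2) and (4), Lemma 3 applies with $\beta=4sn$ and $\lambda=16\beta$.

To compute $q(W_n)$, consider for each $A$ and $t\le n$ the sum of $M_{y(d)}$ over all derivations $d$ from $A$ with $t$ rules. These matrices can be computed exactly, by the case distinction used for the candidates. Their entries have polynomially many bits. Add the matrices for $A=S$ and multiply by $\alpha$ and $\omega$. By non-ambiguity, the result is $q(W_n)$.

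For a linear, non-ambiguous PCFG and an arbitrary PFA, the rational number $d_2^2$ can be computed exactly in polynomial time [13, Theorem 5]. If it is zero, we return zero. Otherwise Pinsker's inequality gives $KL\ge d_1^2/2\ge d_2^2/2$. We then run the scheme with $\epsilon/2$ and with a polynomially bounded $b$ such that $2^{-b}\le\epsilon d_2^2/4$. ∎

For two automata, the non-ambiguous one may be on either side.

**Theorem 5** *There is a purely relative scheme for $KL(p\,\|\,q)$, where $p$ and $q$ are given by proper PFAs $\mathcal M_1$ and $\mathcal M_2$ with $L(\mathcal M_1)\subseteq L(\mathcal M_2)$, and one of the two is non-ambiguous. Here $\ell$ refers to $\mathcal M_1$.*

Proof. If $\mathcal M_1$ is non-ambiguous, this is Theorem 4. Suppose that $\mathcal M_2$ is non-ambiguous. Apply Lemma 1 with $\mathcal G=\mathcal M_1$, and let $W$ consist of the strings of $L(\mathcal M_2)$ of length at most $n-2$. Then $q(W)$ is obtained from powers of $\sum_aM_a$, and
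$$D(W)=\sum_{w\in W}q(w)\,\psi(p(w)/q(w)).$$
This is the sum (6) for the grammar $\mathcal M_2$, the automaton $\mathcal M_1$ and $f=\psi$. The ratios are at most $2^{sn}$, so (4) and Lemma 3 apply. Since $d_2$ is symmetric, the additive term is removed as before. ∎

The same algorithm handles other distances, with no assumption on the two languages.

**Corollary 6** *For a non-ambiguous PCFG and an arbitrary PFA, there are schemes for $d_1$ and for the squared Hellinger distance $d_H^2=\sum_w(\sqrt{p(w)}-\sqrt{q(w)})^2$. They can be made purely relative if the grammar is linear.*

Proof. The function $|r-1|$ is 1-tame on $[0,\infty)$, and $h/6\le(\sqrt r-1)^2\le h$. Lemma 3 therefore estimates the contribution of $W_n$ to either distance. The remaining strings contribute $1-q(W_n)$, up to an error of at most $3\sqrt{\Pr(\tau>n)}$, which is controlled by (1). For linear grammars, use $d_1\ge d_2$ and $d_H^2\ge d_1^2/4$ as in the proof of Theorem 4. ∎

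## 6 Ambiguous grammars

We now let $\mathcal M$ be deterministic and $\mathcal G$ be in Chomsky normal form, with $L(\mathcal G)\subseteq L(\mathcal M)$. The method of Section 5 does not apply, because derivations of different shapes may together match $q(w)$ almost exactly. Instead we construct a function $g$ that is within a polynomial factor of $\Psi(p(w),q(w))$ and from which we can sample.

Take $n$ from Lemma 1, and let $W$ consist of the strings of $L(\mathcal M)$ of length at most $n$. Then $q(W)$ can be computed exactly, and so can the contribution of the empty string to $D(W)$. It remains to estimate the contribution $D_\nu$ of each length $\nu$ with $1\le\nu\le n$. We fix $\nu$, and we let $K\ge1$ bound the number of derivations of any string of this length.

Since $\mathcal M$ is deterministic, the ratio $p(d)/q(y(d))$ is a product of at most $4\nu$ input probabilities and inverses of input probabilities. Approximate the logarithm of each possible factor by a multiple of $1/(8\nu)$, with error at most $1/(8\nu)$. Call the sum of these approximations the *score* of $d$.

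We say that $d$ is *heavy* if its score is at least $3/2$, and *light* otherwise. A heavy derivation has ratio at least 2, and a light one has ratio less than 4. Let $p_0(w)$ and $p_1(w)$ be the total probabilities of the light and of the heavy derivations of $w$.

For $w\in L(\mathcal M)$ put $r_0=p_0(w)/q(w)$, $r_1=p_1(w)/q(w)$ and $r=r_0+r_1$. Then $r_0\le4K$, and either $r_1=0$ or $r_1\ge2$. We claim that
$$\frac{(r_0-1)^2+r_1}{8K}\ \le\ h(r)\ \le\ 3K\big((r_0-1)^2+r_1\big).\tag{7}$$
If $r_1=0$, this follows from $h(r)\le(r-1)^2\le4Kh(r)$. If $r_1\ge2$, then $r/2\le h(r)\le r$. The upper bound now follows from $r\le4K+r_1\le3Kr_1$. The lower bound follows from $(r_0-1)^2+r_1\le1+4Kr_0+r_1\le4Kr$.

Replace each non-zero probability $x$ of $\mathcal M$ by a rational number between $x^{-1/2}$ and $2^{1/(2\nu+4)}x^{-1/2}$. The resulting deterministic weighted automaton assigns a weight $\kappa(w)$ to each string of length $\nu$. For $w\in L(\mathcal M)$ we have $1\le\kappa(w)^2q(w)\le2$. We define
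$$F(w)=\kappa(w)\,(p_0(w)-q(w)),\qquad g(w)=F(w)^2+p_1(w).$$
Outside $L(\mathcal M)$ we have $g(w)=0$. For $w\in L(\mathcal M)$, inequalities (4) and (7) with $\beta=4sn$ give
$$\frac{g(w)}{64K}\le\Psi(p(w),q(w))\le3K\beta\,g(w).\tag{8}$$

For a prefix $u$, let $g[u]$ be the sum of $g(w)$ over the strings of length $\nu$ that start with $u$. We estimate $g[u]$ by substituting random matrices for terminals. Such substitutions are used for identity testing in [4]. The estimator is the sign sketch of [1], chained along the positions as in [14].

Let $X_{i,a}$, for $1\le i\le\nu$ and $a\in\Sigma$, be $\nu\times\nu$ matrices with independent uniform entries $\pm1$. For $w=a_1\cdots a_\nu$ write $X_w=X_{1,a_1}\cdots X_{\nu,a_\nu}$. Let $F_u$ be $F$ restricted to strings with prefix $u$, and let $\mathbf e$ be the first unit row vector. We consider
$$Y=\nu^{-\nu}\,\Big\|\mathbf e\sum_wF_u(w)X_w\Big\|_2^2 .$$

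The matrix sum can be computed in polynomial time. For the part involving $\kappa p_0$, run the inside algorithm on the weighted intersection [13, Section 3] of $\mathcal G$ and the automaton for $\kappa$. Index its table by a nonterminal, two string positions, two states and a partial score. There are $\mathcal O(s\nu^2)$ possible scores. The table entries are matrices, and terminal $a$ at position $i$ contributes $X_{i,a}$, or zero if it disagrees with $u$. At the root, retain the light scores only.

The part involving $\kappa q$ needs one left-to-right pass over $\mathcal M$. The same inside algorithm, without $\kappa$ and the matrices, gives the exact sum of $p_1(w)$ over strings with prefix $u$.

To analyse $Y$, substitute the matrices one position at a time, each scaled by $\nu^{-1/2}$. Before step $i$ we have a matrix $V$. Its rows are indexed by pairs in $\{1,\ldots,\nu\}\times\Sigma$, and its columns by the terminals after position $i$. The step multiplies $V$ on the left by $\nu$ independent random sign vectors $\sigma$, scaled by $\nu^{-1/2}$.

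In terms of the Frobenius norm, $\|\sigma V\|^2$ has mean $\|V\|^2$ and variance at most $2\|VV^{\mathsf T}\|^2\le2\|V\|^4$. Each step therefore preserves the expected squared norm, and multiplies its second moment by at most $1+2/\nu$. Hence
$$E\,Y=\sum_wF_u(w)^2,\qquad E\,Y^2\le e^2(E\,Y)^2 .$$

By taking medians of averages we obtain, in polynomial time, an estimate $\hat g[u]$ within a factor $e^{1/\nu}$ of $g[u]$. With polynomially many repetitions, the estimates for all prefixes are simultaneously correct with probability at least $7/8$. We regard them as fixed in advance, but we compute and store each one only when it is first needed.

Suppose that the estimates are correct. If the estimate for the empty prefix $\varepsilon$ is zero, then $D_\nu=0$ by (8). Otherwise we generate $w$ from left to right, as in [11], extending $u$ by $a$ with probability $\hat g[ua]/\sum_{a'}\hat g[ua']$. The probability $P(w)$ of the generated string is known exactly, and
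$$P(w)\ge e^{-2}g(w)/g[\varepsilon].$$

By (8), the random variable $\Psi(p(w),q(w))/P(w)$ has mean $D_\nu$. It is non-negative and at most
$$3e^2K\beta\,g[\varepsilon]\le192e^2K^2\beta\,D_\nu .$$
The average of $\mathcal O(K^2\beta/\epsilon^2)$ samples thus has relative error at most $\epsilon$ with probability at least $7/8$. We amplify the overall success probability to $1-1/(4n)$ and sum over $\nu$. This gives our second main result.

**Theorem 7** *Fix $c\ge0$. Let $\mathcal G$ be a PCFG in Chomsky normal form in which every string $w$ has at most $K_0|w|^c$ derivations, with $K_0$ given in unary as part of the input. Let $\mathcal M$ be a deterministic PFA with $L(\mathcal G)\subseteq L(\mathcal M)$. Then there is a scheme for $KL(p\,\|\,q)$.*

## 7 Lower bounds

In this section we show that Theorems 4 and 7 cannot be combined. We also show that the running time in Theorem 4 cannot be made polynomial in $\log(1/\epsilon)$ or in $\log\ell$. These conclusions hold under standard complexity assumptions.

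All three reductions start from a formula in conjunctive normal form with $\nu$ variables and $\mu$ clauses, each containing three distinct variables. For $x\in\{0,1\}^\nu$, let $v(x)$ be the number of clauses that $x$ violates. Each clause is violated by one eighth of the assignments. The uniform distribution on these assignments is generated by a PFA whose states form a chain.

We first let both models be ambiguous. For $\Gamma=2^\gamma$ and $z\in\{0,1\}$, define
$$p(xz)=\frac{\Gamma v(x)+1+z}{C},\qquad q(xz)=\frac{\Gamma v(x)+2-z}{C},\qquad C=2^\nu\Big(\frac{\Gamma\mu}{4}+3\Big).$$
Each distribution is a mixture of $\mu+1$ product distributions. It is thus generated by a proper acyclic PFA with at most $\mu+1$ computations per string. It is also generated by a PCFG in Chomsky normal form with the same ambiguity.

Adding the terms for $z=0$ and $z=1$ gives
$$C\cdot KL(p\,\|\,q)=\sum_x\ln\Big(1+\frac1{\Gamma v(x)+1}\Big).\tag{9}$$
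If the formula is satisfiable, (9) is at least $\ln2$. Otherwise it is positive and at most $2^{\nu-\gamma}$.

Given $\eta\in(0,1)$, take an integer $c\ge\max(2,1/\eta)$ and set $\gamma=(\mu\nu)^c$. The input size is then $s=\mathcal O(\mu\gamma)=\mathcal O(\gamma^{1+1/c})$, so both $s^{1-\eta}$ and $\nu$ are $o(\gamma)$. For large formulas the ratio between the two cases therefore exceeds $2^{2s^{1-\eta}}$. Moreover $\ell=\mathcal O(\nu)$, and $C$ has polynomially many bits, so a scheme would also distinguish the two cases.

**Theorem 8** *For every $\eta\in(0,1)$, approximating $KL(p\,\|\,q)$ within a factor $2^{s^{1-\eta}}$ is NP-hard. This holds for two acyclic PFAs with at most $s$ computations per string and with $q(w)/2\le p(w)\le2q(w)$ for all $w$. There is no scheme for such pairs unless NP = RP.*

The same instances show that $d_H^2$ is equally hard to approximate. Indeed, $C\cdot d_H^2$ exceeds $1/3$ if the formula is satisfiable, and is at most $2^{\nu-\gamma}$ otherwise. In contrast, $d_1=2^{\nu+1}/C$ for every formula. The KL divergence discounts a difference $p(w)-q(w)$ wherever both probabilities are large, and two ambiguous models can make them large on a union of many simple sets.

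We next consider precision. Let $p$ be uniform on $\{0,1\}^\nu$, and let
$$q_\Gamma(x)=\frac{\Gamma v(x)+1}{2^\nu(\Gamma\mu/8+1)}.$$
Then
$$KL(p\,\|\,q_\Gamma)=\ln(\Gamma\mu/8+1)-2^{-\nu}\sum_x\ln(\Gamma v(x)+1).$$
Take $\Gamma=2^{\nu+3}$. From the divergences for $\Gamma$ and $2\Gamma$, each with error at most $2^{-\nu-5}$, we obtain
$$\sum_x\ln\frac{2\Gamma v(x)+1}{\Gamma v(x)+1}$$
with error at most $1/8$.

A satisfying assignment contributes zero to this sum. Every other assignment contributes between $\ln2-1/(2\Gamma)$ and $\ln2$. Our estimate is therefore within $3/16<(\ln2)/2$ of $\ln 2$ times the number of falsifying assignments. Rounding recovers this number, whose computation is #P-hard [16]. The cross-entropy differs from the divergence by the known quantity $\nu\ln2$.

**Theorem 9** *Computing the KL divergence or the cross-entropy with additive error $2^{-b}$, with $b$ in unary, is #P-hard. This holds for a linear, non-ambiguous PCFG and an acyclic PFA that generate the same finite language.*

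Unless FP = #P, determinism can thus not be dropped from Lemma 9 or Theorem 10 of [13], as was conjectured there.

We finally consider the dependence on $\ell$, using the unary encoding of [15]. Let $\Pi$ be the product of the first $\nu$ primes. An integer $t\ge0$ encodes the assignment in which variable $i$ is true exactly when the $i$-th prime divides $t$. Every assignment is encoded by some residue class modulo $\Pi$. Write $v(t)$ for the number of clauses violated by the assignment that $t$ encodes.

Let $\gamma$ be the least integer with $2^\gamma\ge2^{10}\mu\Pi$, and let $\delta=2^{-\gamma}$. Define
$$p(a^t)=\delta(1-\delta)^t,\qquad q(a^t)=\frac{v(t)\,p(a^t)+2^{-t-1}}{C},$$
where $C\in[1,\mu+1]$ is the normalizing constant.

The grammar $S\to aS\mid\varepsilon$ generates $p$. A PFA for $q$ has one state for the term $2^{-t-1}$ and one cycle for each clause. The length of the cycle is the product of the three primes of the clause. Hence $C$ is a rational number computable in polynomial time, and the PFA has polynomial size.

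If the formula is unsatisfiable, then $q\ge p/(\mu+1)$, and so $KL\le\mu$. If it is satisfiable, then at least $2^{10}\mu$ integers $t\in[2^\gamma,2^{\gamma+1})$ have $v(t)=0$. For each of them, $p(a^t)\ge\delta/16$ and $q(a^t)\le2^{-2^\gamma}$. Therefore
$$\Psi(p(a^t),q(a^t))\ge\frac{\delta}{16}\big((2^\gamma-\gamma-4)\ln2-1\big)\ge\frac1{32}.$$
The divergence is the sum of the non-negative terms $\Psi(p(a^t),q(a^t))$, so $KL\ge32\mu$.

**Theorem 10** *If the expected derivation length may be exponential in the input size, then approximating $KL(p\,\|\,q)$ within a factor 2 is NP-hard. This holds for a linear, non-ambiguous PCFG and a PFA that both generate $a^*$.*

## 8 Discussion

We have shown that ambiguity in one model does not prevent approximation of the KL divergence with a small relative error, within the stated bounds on derivation length and grammar ambiguity. Ambiguity in both models does prevent it, unless NP = RP. In particular, a hidden Markov model can be compared with a non-ambiguous grammar, and in either direction with an $n$-gram model. Comparing two hidden Markov models is NP-hard.

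The classification is incomplete in two respects. First, Theorem 7 does not cover grammars of exponential ambiguity. When such a grammar is itself a finite automaton, Theorem 5 applies, but the context-free case remains open. Second, we removed the term $2^{-b}$ only for linear non-ambiguous grammars and for pairs of automata. Removing it from Theorem 4 in general would give an efficient test for equality between a non-ambiguous PCFG and a PFA, and we do not know of such a test.
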